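# Understanding the Effective Number of Parameters of Decentralized Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Decentralized Personalized Federated Learning (D-PFL), each of $m$ clients keeps $d_v$ personal parameters and its own copy of $d_u$ shared parameters. The copies need not agree, so the system has between $d_u+md_v$ and $m(d_u+d_v)$ parameters with which to overfit. We determine the right count for smooth non-convex losses. It is $D=md_v+d_un_W$, where $n_W$ is the number of gossip eigenvalues whose modulus is within about $\eta KL$ of one. Here $\eta$ is the step size, $K$ the number of local steps and $L$ the smoothness. With $N$ samples in total, the generalization gap is $\widetilde O(\sqrt{D/N})$ with high probability on every graph, and the training time enters only through logarithms. We also prove a lower bound, which matches up to logarithms on rings and tori when each round contains a local epoch. Consequently, a ring of any size attains the rate of a central server once $\eta KL\lesssim(d_v/d_u)^2$. Under decaying step sizes, the extra overfitting caused by a sparse graph can be severe, but it disappears as training continues.

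## 1 Introduction

Partial model personalization splits a model into a shared block and a personal block. In Centralized PFL (C-PFL), a server maintains a single shared block. In D-PFL, every client holds a copy of it and averages that copy with its neighbors.

*Understanding the Stability-based Generalization of Personalized Federated Learning* (Anonymous, n.d.), which we call the source paper, compares the two modes through uniform stability. Its bounds grow polynomially with the number of rounds, and its D-PFL bound deteriorates as the spectral gap closes. They suggest preferring a server and stopping early. They do not describe long training, when a non-convex algorithm may not be stable at all.

For C-PFL, counting parameters still gives a guarantee in that regime. For D-PFL the same count gives $m(d_u+d_v)$, as if the clients never communicated. This leads to our question:

> *How many copies of the shared block can D-PFL use to overfit?*

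The question is specific to personalization. If a single copy is evaluated on everybody's data, only $d_u$ shared parameters matter. In D-PFL each copy is evaluated at the client whose data influenced it most directly.

The answer is one copy for each slow mode of the gossip matrix $W$. With $\lambda_k$ its eigenvalues, define

$$n_W(g)=\#\{k:|\lambda_k|\ge1-g\},\qquad D(g)=md_v+d_u\,n_W(g).\tag{1}$$

**Table 1: Non-convex generalization bounds.** Each client has $S$ samples, $N=mS$, $T$ is the number of rounds and $d_v\ge1$. The spectral gap is $1-\lambda$, and $\kappa_\lambda$ diverges as it closes. Constants and logarithms are omitted, including those inside $D(\cdot)$.

| Analysis | Step size | Bound |
|---|---|---|
| Source paper, D-PFL | $\mu/\tau$ at iteration $\tau$ | $S^{-1}(1+\kappa_\lambda/\sqrt m)^{\frac1{1+\mu L}}(TK)^{\frac{\mu L}{1+\mu L}}$ |
| Wang et al. (2026), averaged D-SGD model | constant | $(\frac{\eta}{1-\lambda}+\frac1N)(1+\eta L)^T$ |
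| Parameter counting, D-PFL | any | $\sqrt{m(d_u+d_v)/N}$ |
| **This paper, D-PFL** | constant | $\sqrt{D(\eta KL)/N}$ |
| **This paper, D-PFL** | $\mu/\tau$ | $\sqrt{D(1/T)/N}$ |

Our contributions are the following.

- **A generalization bound for long non-convex training.** Theorem 1 holds on every graph, with arbitrary client heterogeneity and without convergence. The proof shows that D-PFL becomes uniformly stable once a short record of its slow modes is fixed.
- **A lower bound on the gap itself.** Theorem 2 shows that the algorithm can overfit with all these parameters, even when the clients have identical distributions.
- **A sharp comparison of the two modes.** On rings and tori we determine, up to logarithms, when gossip matches a server. We also give an instance whose gap rises to nearly its maximum and later falls to the server's rate.

## 2 Related Work

**Generalization for PFL.** The alternating algorithm is analyzed by Pillutla et al. (2022), and its decentralized form by Shi et al. (2023). Charging once for a shared representation and $m$ times for the heads goes back to Baxter (2000). Deng et al. (2020) and Mansour et al. (2020) give complexity bounds for personalized models. Their hypothesis classes do not depend on a gossip matrix or a step size.

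**Stability for decentralized learning.** Following Hardt et al. (2016), Richards & Rebeschini (2020), Sun et al. (2023) and Le Bars et al. (2024) bound the expected gap of decentralized methods. Wang et al. (2026) give high-probability bounds. The general non-convex bounds in this line grow polynomially or exponentially in $T$. They are dimension-free, so they can be better than ours for short training. In optimization, Vogels et al. (2022) replace the spectral gap by an effective number of neighbors that depends on the step size. The ratio $m/n_W$ plays a similar role here.

**Dynamics and compression.** Camuto et al. (2021) and Park et al. (2022) use contraction to control the complexity of the set reached by SGD. Our dynamics need not contract. We borrow the idea that a few slow modes determine a dissipative system (Foias & Prodi, 1967), so that a simulation fed with those modes tracks it (Azouani et al., 2014). We combine this with the concentration argument of Bousquet & Elisseeff (2002). A union bound over stable algorithms is in the spirit of hypothesis set stability (Foster et al., 2019). To our knowledge, the count (1) and both bounds on it are new.

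## 3 Problem Formulation

### 3.1 Problem Setup

Client $i$ has a loss $f_i(w;z)$, where $w=(u,v)\in\mathbb R^{d_u}\times\mathbb R^{d_v}$, $d_u\ge1$ and $d_v\ge0$. It holds samples $z_{i1},\dots,z_{iS}$ from a distribution $\mathcal D_i$. All $N=mS$ samples are independent. The matrix $W$ is symmetric, nonnegative and stochastic.

After a translation, all clients start at the origin. Each round $t=1,\dots,T$ has three parts.

1. Every client takes $K$ steps $v_i\leftarrow v_i-\eta\nabla_vf_i(u_i,v_i;z_{i\xi})$.
2. Every client takes $K$ steps $u_i\leftarrow u_i-\eta\nabla_uf_i(u_i,v_i;z_{i\xi})$.
3. The clients mix their shared blocks: $u_i\leftarrow\sum_lW_{il}u_l$.

Step sizes are deterministic and common to the clients, and may vary between steps. For each client and each of the two loops, the indices $\xi$ form an independent uniform sequence in $[S]$. All indices are independent of the data. The two loops may share their indices. C-PFL with full participation is the case $W=\mathbf1\mathbf1^\top/m$.

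### 3.2 Generalization Gap

Write $X=(w_1,\dots,w_m)$ for the models held by the clients, and $X^T$ for their value after round $T$. With $F_i(w)=\mathbb E_{z\sim\mathcal D_i}f_i(w;z)$, the gap is

$$\varepsilon_G(X)=\frac1N\sum_{i=1}^m\sum_{s=1}^S\big[F_i(w_i)-f_i(w_i;z_{is})\big].$$

### 3.3 Basic Assumptions

**Assumption 1 (Smoothness).** Every $\nabla f_i(\cdot;z)$ is $L$-Lipschitz.

**Assumption 2 (Bounded sample effect).** For all $i,w,z,z'$, we have $|f_i(w;z)-f_i(w;z')|\le U$.

**Assumption 3 (Range).** Almost surely, $\|u_i^t\|+\|v_i^t\|\le R\sqrt{U/L}$ for all $i$ and $t\le T$.

The parameter $R$ enters only logarithmically. A smooth loss with values in $[0,U]$ has gradient norm at most $\sqrt{2LU}$. It therefore satisfies all three assumptions, with $R$ equal to $\sqrt2L$ times the sum of the step sizes. For a Lipschitz loss plus weight decay and steps at most $1/L$, $R$ can be taken independent of $T$.

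Throughout, $c,C>0$ are absolute constants. For $\delta\in(0,1)$ we set

$$\Lambda=\big\lceil\log\big(3N(1+R)/\delta\big)\big\rceil .$$

## 4 Theoretical Analysis

### 4.1 Generalization for Centralized Personalization

The following standard covering bound is our baseline.

**Proposition 1 (C-PFL).** *Under Assumptions 1–3, with probability at least $1-\delta$, C-PFL satisfies*

$$|\varepsilon_G(X^T)|\le CU\sqrt{\Lambda(d_u+md_v)/N}.$$

### 4.2 Generalization for Decentralized Personalization

**Theorem 1 (Upper bound for D-PFL).** *Let Assumptions 1–3 hold. Let $b\ge1$ be an integer such that every step size in the last $\min\{T,2\Lambda b\}$ rounds is at most $1/(8KLb)$. Then, with probability at least $1-\delta$,*

$$|\varepsilon_G(X^T)|\le CU\left(\Lambda^3\sqrt{\frac{D(\Lambda/b)}{N}}+\frac{\Lambda^2}{S}\right).\tag{2}$$

*If $d_v\ge1$, the first term absorbs the second.*

**Remark 1 (Why fast modes are not counted).** Local steps create new disagreement in every round, so the iterates do not lie in the slow subspace. We show instead that, given the recent history of the slow modes, the rest of the state is a stable function of the data.

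**Corollary 1 (Step-size schedules).** *Bound (2) holds with $D(\Lambda/b)$ replaced as follows.*

*(a) For a constant step size with $h=\eta KL\le1/8$, use $D(16\Lambda h)$ at every $T$.*

*(b) Suppose the $\tau$-th step of each block has size at most $\mu/\tau$, where $\mu L\le1$. Use $D(32\Lambda^2/T)$ at every $T\ge16\Lambda$.*

Part (b) covers the schedule of the source paper. Under this schedule, longer training leaves fewer effective parameters.

Call $W$ *walk-regular* if every power of $W$ has constant diagonal. The lazy random walk on any vertex-transitive graph is walk-regular and positive semidefinite, and so is the server matrix.

**Theorem 2 (Lower bound for D-PFL).** *Let $W$ be walk-regular and positive semidefinite, and let $K\ge S$. Suppose round $t$ uses a single step size $\eta_t\le1/(4KL)$.*

*(i) Let $T_0\ge2$ satisfy*

$$\prod_{t\le T_0}(1+\eta_tL)^K\ge1+\frac N{\operatorname{tr}W^{T_0}},\tag{3}$$

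*and put $\Lambda_0=\log(eN(d_u+d_v)T_0)$. There are a loss and a distribution, common to all clients and satisfying Assumptions 1–2, such that for some $T\le T_0$,*

$$\mathbb E\,\varepsilon_G(X^T)\ge\frac{cU}{\Lambda_0^2}\min\left\{1,\sqrt{\frac{D(1/T_0)}N}\right\}.\tag{4}$$

*(ii) Suppose $\eta_tKL=h$ is constant and $d_v\ge1$. Put $T_0=\lceil3\log(1+N)/h\rceil$. For every $T\ge T_0$, there is such an instance satisfying (4) at round $T$.*

*In both cases Assumption 3 holds with $R=C\sqrt{d_u+d_v}\,KT$.*

For the lazy walk on an $r$-dimensional torus, the eigenvalues are $1-r^{-1}\sum_{l=1}^r\sin^2(\pi k_l/m^{1/r})$. For fixed $r$ and $g\le1$, this gives $n_W(g)\asymp1+mg^{r/2}$. Corollary 1(a) with $\delta=1/N$, the trivial bound $|\varepsilon_G|\le U$ and Theorem 2(ii) now give the worst-case rate.

**Corollary 2 (Rings and tori).** *Take the lazy walk on a torus of fixed dimension $r$. Let $K\ge S$, $d_v\ge1$, $h=\eta KL\le1/8$ and $T\ge\lceil3\log(1+N)/h\rceil$. Over Assumptions 1–3, with $R$ as in Theorem 2,*

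$$\sup\mathbb E\,\varepsilon_G(X^T)=\widetilde\Theta\left(U\min\left\{1,\sqrt{\frac{d_v}S+\frac{d_u}{mS}+\frac{d_u(\eta KL)^{r/2}}S}\right\}\right).$$

**Remark 2 (Comparison between C-PFL and D-PFL).** The first two terms are the server's worst-case rate, and the third is the cost of gossip. The personal blocks already contribute $md_v$ parameters, so the graph may have about $md_v/d_u$ slow modes without changing the rate. Table 2 lists the resulting conditions. In the setting of Corollary 2, they are also necessary on rings and tori whenever the server's rate is nontrivial.

**Table 2: When D-PFL attains the server's rate, up to logarithms.**

| Topology | Effective shared copies | Condition on $h=\eta KL$ |
|---|---|---|
| Ring | $1+m\sqrt h$ | $h\lesssim\max\{m^{-2},(d_v/d_u)^2\}$ |
| Two-dimensional torus | $1+mh$ | $h\lesssim\max\{m^{-1},d_v/d_u\}$ |
| Any graph | at most $n_W(h)$ | $n_W(h)\lesssim1+md_v/d_u$ |

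## 5 An Example of Transient Overfitting

In place of experiments, we work out one example. Take a lazy ring with

$$m\ge S^2,\qquad d_u=S^2,\qquad d_v=1,\qquad K\ge S,\qquad \eta_tKL=\frac1{t+3}.$$

**The gap first becomes nearly maximal.** The product in (3) is at least $\prod_{t\le T_0}\frac{t+4}{t+3}=1+T_0/4$. The return probability satisfies

$$\frac{\operatorname{tr}W^{T_0}}m\ge\binom{2T_0}{T_0}4^{-T_0}\ge\frac1{2\sqrt{T_0}}.$$

Hence (3) holds for $T_0=64S^2$. Since $D(1/T_0)\gtrsim mS$, Theorem 2(i) gives an instance with expected gap $\widetilde\Omega(U)$ at some round $T\le64S^2$.

**Further training removes the excess.** Corollary 1(b) applies with $\mu=1/L$. For $T\ge\max\{S^4,16\Lambda\}$ we have $D(32\Lambda^2/T)\lesssim m\Lambda$. The same instance then has gap $\widetilde O(U/\sqrt S)$, which is the bound that Proposition 1 gives for a server at every round. This recovery time depends only logarithmically on $m$, although the ring needs order $m^2$ rounds to mix.

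## 6 Conclusion

D-PFL can overfit with one copy of the shared block per slow gossip mode, together with its personal blocks. The final step sizes decide which modes are slow, and earlier training enters only through logarithms.

**Limitation.** The results concern the gap and make no claim about optimization error. The upper bound is vacuous when $D\gtrsim N$. The lower bound requires $K\ge S$ and a walk-regular, positive semidefinite $W$. Its loss has a data-independent part whose range grows with the dimension and is unbounded in part (ii). Tightness is therefore proved under Assumption 2, and remains open for losses confined to $[0,U]$ in high dimension.

## References

- Anonymous. Understanding the stability-based generalization of personalized federated learning. Manuscript, n.d.
- A. Azouani, E. Olson, E. S. Titi. Continuous data assimilation using general interpolant observables. *J. Nonlinear Sci.*, 2014.
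- J. Baxter. A model of inductive bias learning. *JAIR*, 2000.
- O. Bousquet, A. Elisseeff. Stability and generalization. *JMLR*, 2002.
- A. Camuto, G. Deligiannidis, M. A. Erdogdu, M. Gürbüzbalaban, U. Şimşekli, L. Zhu. Fractal structure and generalization properties of stochastic optimization algorithms. *NeurIPS*, 2021.
- Y. Deng, M. M. Kamani, M. Mahdavi. Adaptive personalized federated learning. arXiv:2003.13461, 2020.
- C. Foias, G. Prodi. Sur le comportement global des solutions non-stationnaires des équations de Navier–Stokes en dimension 2. *Rend. Sem. Mat. Univ. Padova*, 1967.
- D. J. Foster, S. Greenberg, S. Kale, H. Luo, M. Mohri, K. Sridharan. Hypothesis set stability and generalization. *NeurIPS*, 2019.
- M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.
- B. Le Bars, A. Bellet, M. Tommasi, K. Scaman, G. Neglia. Improved stability and generalization guarantees of the decentralized SGD algorithm. *ICML*, 2024.
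- Y. Mansour, M. Mohri, J. Ro, A. T. Suresh. Three approaches for personalization with applications to federated learning. arXiv:2002.10619, 2020.
- S. Park, U. Şimşekli, M. A. Erdogdu. Generalization bounds for stochastic gradient descent via localized ε-covers. *NeurIPS*, 2022.
- K. Pillutla, K. Malik, A. Mohamed, M. Rabbat, M. Sanjabi, L. Xiao. Federated learning with partial model personalization. *ICML*, 2022.
- D. Richards, P. Rebeschini. Graph-dependent implicit regularisation for distributed stochastic subgradient descent. *JMLR*, 2020.
- Y. Shi, Y. Liu, Y. Sun, Z. Lin, L. Shen, X. Wang, D. Tao. Towards more suitable personalization in federated learning via decentralized partial model training. arXiv:2305.15157, 2023.
- Y. Sun, L. Shen, D. Tao. Towards understanding generalization and stability gaps between centralized and decentralized federated learning. arXiv:2310.03461, 2023.
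- T. Vogels, H. Hendrikx, M. Jaggi. Beyond spectral gap: The role of the topology in decentralized learning. *NeurIPS*, 2022.
- J. Wang, P. Luo, Z. Wen, D. Li, T. Sun. Unveiling high-probability generalization in decentralized SGD. arXiv:2605.10205, 2026.

## Appendix A: Generalization Bounds for C-PFL and D-PFL

Divide the losses by $U$ and the parameters by $\sqrt{U/L}$, and multiply the step sizes by $L$. We may then assume $L=U=1$.

Let $\mathcal W$ apply $W$ to the shared blocks and the identity to the personal blocks. Besides the Euclidean norm $\|X\|_2$, we use

$$|X|=\sum_i(\|u_i\|+\|v_i\|)\le\sqrt{2m}\,\|X\|_2 .$$

The operator $\mathcal W$ increases neither norm. Assumption 3 gives $|X^t|\le mR$ and $\|X^t\|_2\le\sqrt mR$.

We use the inequalities of Hoeffding, McDiarmid and Bernstein, and the following Chernoff bound for a binomial variable $B$:

$$\mathbb P(B\ge x)\le2^{-x}\quad\text{for }x\ge6\,\mathbb EB.\tag{5}$$

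### A.1 Preliminary Lemmas

**Lemma 1 (Centered losses).** *Each $\ell=F_i-f_i(\cdot;z)$ is 3-Lipschitz. Hence $|\varepsilon_G(X)-\varepsilon_G(X')|\le3|X-X'|/m$.*

*Proof.* The function $\ell$ is 2-smooth and takes values in $[-1,1]$. Smoothness gives $\ell(w-\nabla\ell(w)/2)\le\ell(w)-\|\nabla\ell(w)\|^2/4$, so $\|\nabla\ell(w)\|^2\le8$. ∎

**Lemma 2 (Net).** *In a subspace of dimension $D$, the Euclidean ball of radius $\sqrt mR$ has a $(\sqrt m/N)$-net of size at most $e^{\Lambda D}$.*

*Proof.* The volume bound gives size at most $(1+2NR)^D$. ∎

**Proof of Proposition 1.** The C-PFL iterate lies in the subspace $u_1=\dots=u_m$, of dimension $d_u+md_v$. Apply Hoeffding's inequality at each point of the net and take a union bound. By Lemma 1, passing from the net to the iterate costs $O(1/N)$. ∎

**Lemma 3 (One stage).** *Fix the indices in $b$ consecutive rounds and put $q=2Kb$. Suppose their step sizes are at most $\bar\eta=1/(4q)$. Write the map performed by these rounds on the dataset $Z$ as*

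$$X\longmapsto\mathcal W^bX+\Psi(X;Z).$$

*(a) We have $|\Psi(X;Z)-\Psi(X';Z)|\le\frac12|X-X'|$.*

*(b) If $Z,Z'$ differ in one sample, which these rounds use at most $\nu$ times, then $|\Psi(X;Z)-\Psi(X;Z')|\le\nu/q$.*

*Proof.* The rounds consist of $b$ mixings and $q$ gradient steps, each taken by all clients in parallel. A step changes one block per client, so its increment is $\bar\eta$-Lipschitz in $|\cdot|$.

(a) After $k$ mixings, write the difference of the two runs as $\mathcal W^k(X-X')+\rho$. Initially $\rho=0$. A mixing does not increase $|\rho|$. A gradient step increases it by at most $\bar\eta(|X-X'|+|\rho|)$. At the end,

$$|\rho|\le\big((1+\bar\eta)^q-1\big)|X-X'|\le(e^{1/4}-1)|X-X'|\le\tfrac12|X-X'|.$$

(b) Each gradient step multiplies the distance between the runs by at most $1+\bar\eta$. The difference of two sample losses is 3-Lipschitz by the proof of Lemma 1, so each use of the changed sample adds at most $3\bar\eta$. The final distance is at most $3e^{1/4}\bar\eta\nu\le\nu/q$. ∎

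**Lemma 4 (Stable maps that use few samples).** *Let $\widehat X$ be a deterministic function of the samples in a fixed index set, which contains at most $a$ samples per client. Suppose that replacing one sample moves $\widehat X$ by at most $\omega$ in $|\cdot|$. With probability at least $1-4e^{-x}$,*

$$|\varepsilon_G(\widehat X)|\le\frac{3a\omega}S+(2+3a\omega)\sqrt{\frac x{2N}} .$$

*Proof.* Split the sum defining the gap as $E_1+E_2$, where $E_1$ contains the terms in the index set.

Conditionally on the samples in that set, the terms of $E_2$ are independent and centered. Each has range at most $1/N$. Hoeffding's inequality gives $|E_2|\le\sqrt{x/(2N)}$ with probability at least $1-2e^{-x}$.

Consider a term of $E_1$. If its sample is replaced by an independent copy inside $\widehat X$ only, the term becomes centered. By Lemma 1 it changes by at most $3\omega/N$. There are at most $ma$ such terms, so $|\mathbb EE_1|\le3a\omega/S$.

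Replacing one sample changes $E_1$ by at most $1/N$ directly, and by at most $3a\omega/N$ through $\widehat X$. McDiarmid's inequality gives $|E_1-\mathbb EE_1|\le(1+3a\omega)\sqrt{x/(2N)}$ with probability at least $1-2e^{-x}$. ∎

### A.2 Main Proof for Theorem 1

Put $J=2\Lambda$, $q=2Kb$ and $D=D(\Lambda/b)$. If $T<Jb$, prepend rounds with step size zero. Divide the last $Jb$ rounds into $J$ stages of $b$ rounds. The states at their boundaries satisfy

$$X_j=\mathcal W^bX_{j-1}+\Psi_j(X_{j-1};Z),\qquad X_J=X^T,$$

and Lemma 3 applies to every $\Psi_j$.

**Step 1: fix the indices.** Apply (5) to each sample, stage and loop. Except with probability $2NJ2^{-4\Lambda}\le\delta/2$, every sample is used at most

$$\nu=6q/S+8\Lambda$$

times in each stage. Condition on indices with this property. The law of the data is unchanged.

**Step 2: record the slow modes.** Let $P$ project onto the eigenvectors of $\mathcal W$ whose eigenvalues have modulus at least $1-\Lambda/b$. Its rank is $D$. Let $\mathcal N$ be the net of Lemma 2 in its range. This net does not depend on the data. We have

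$$\|(I-P)\mathcal W^bX_{j-1}\|_2\le e^{-\Lambda}\sqrt mR\le\sqrt m/N .$$

Approximating $P\mathcal W^bX_{j-1}$ in the net therefore gives $Y_j\in\mathcal N$ with

$$|Y_j-\mathcal W^bX_{j-1}|\le\sqrt{2m}\cdot2\sqrt m/N\le3m/N.\tag{6}$$

**Step 3: replay the training.** For any record $Y\in\mathcal N^J$, define

$$\widehat X_0=0,\qquad\widehat X_j=Y_j+\Psi_j(\widehat X_{j-1};Z).$$

For the record chosen in (6), Lemma 3(a) gives

$$|\widehat X_j-X_j|\le\tfrac12|\widehat X_{j-1}-X_{j-1}|+3m/N .$$

Thus $|\widehat X_J-X^T|\le2^{-J}mR+6m/N\le7m/N$. By Lemma 1,

$$|\varepsilon_G(X^T)|\le\max_{Y\in\mathcal N^J}\big|\varepsilon_G(\widehat X_J(Y;Z))\big|+21/N.\tag{7}$$

**Step 4: each replay is stable.** Fix $Y$ and replace one sample. By both parts of Lemma 3, the distance $\Delta_j$ between the two replays satisfies $\Delta_j\le\Delta_{j-1}/2+\nu/q$. Hence $\Delta_J\le\omega:=2\nu/q$.

The replay uses at most $a=\min\{S,Jq\}$ samples per client, and these are determined by the indices. Moreover,

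$$a\omega=\frac{12a}S+\frac{16\Lambda a}q\le12+16\Lambda J\le44\Lambda^2 .$$

**Step 5: take a union bound.** There are at most $e^{2\Lambda^2D}$ records. Apply Lemma 4 to each with $x=2\Lambda^2D+\log(8/\delta)\le C\Lambda^2D$. With conditional probability at least $1-\delta/2$, the maximum in (7) is at most

$$C\Lambda^2/S+C\Lambda^3\sqrt{D/N}.$$

This proves (2). If $d_v\ge1$, then $\sqrt{D/N}\ge S^{-1/2}$, which gives the last assertion. ∎

**Proof of Corollary 1.** For (a), take $b=\lfloor1/(8h)\rfloor\ge1/(16h)$. For (b), take $b=\lfloor T/(16\Lambda)\rfloor\ge T/(32\Lambda)$. Then $2\Lambda b\le T/8$, so the relevant steps are at most $8\mu/(7TK)\le1/(8KLb)$. In both cases, use that $D(\cdot)$ is nondecreasing. ∎

### A.3 Main Proof for Theorem 2

**Step 1: the instance.** The loss depends on one block $x\in\mathbb R^d$, which is mixed by a matrix $M$. The two choices are $(x,d,M)=(u,d_u,W)$ and $(v,d_v,I)$. Put $p=\operatorname{tr}(M^{T_0})/m\ge1/m$, and make the choice with the larger value of $dp$.

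Since $(1-1/T_0)^{T_0}\ge1/4$, we have $\operatorname{tr}W^{T_0}\ge n_W(1/T_0)/4$. Therefore

$$dp\ge D(1/T_0)/(8m).\tag{8}$$

Let $\psi$ be even and $\varphi$ be odd, both vanishing at zero, with derivatives for $s\ge0$ given by

$$\psi'(s)=\min\{s,(2-s)_+\},\qquad\varphi'(s)=\min\{1,(3-s)_+\}.$$

Then $0\le\psi\le1$ and $|\varphi|\le5/2$. A sample $z=(j,\sigma)$ is uniform on $[d]\times\{\pm1\}$, and

$$f(x;z)=\sum_{l=1}^d\big(1-\psi(x_l)\big)+\frac12-\frac\sigma5\varphi(x_j).$$

Assumption 2 holds. The loss is separable, and $\psi''$ and $\varphi''$ are bounded by one and nonzero on disjoint sets, so Assumption 1 holds. Also $0\le f\le d+1$ and $\|\nabla f\|\le2\sqrt d$, which gives Assumption 3.

On $[-1,1]^d$, a step and the gap take the forms

$$x\leftarrow(1+\eta_t)x+\frac{\eta_t}5\sigma e_j,\qquad\varepsilon_G=\frac1{5N}\sum_{i,s}\sigma_{is}x_{i,j_{is}}.\tag{9}$$

Let $\widehat x^t$ be the process that always uses this linear step, followed by the usual mixing. Let $\widehat\varepsilon_t$ be the second expression in (9) evaluated at $\widehat x^t$.

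**Step 2: the linear process.** Put $\alpha_t=(1+\eta_t)^K\le e^{1/4}<1.3$ and $\Gamma_t=\prod_{t'\le t}\alpha_{t'}-1$. Define

$$c_{t',t}=(\alpha_{t'}-1)\prod_{t'<t''\le t}\alpha_{t''},\qquad B_t=\sum_{t'\le t}c_{t',t}M^{t-t'+1},\qquad y_t=\frac{\operatorname{tr}B_t}N .$$

The coefficients $c_{t',t}$ sum to $\Gamma_t$. Unrolling (9) gives

$$\widehat x_i^t=\frac15\sum_{l,s}\beta^t_{i,ls}\,\sigma_{ls}\,e_{j_{ls}},\qquad\sum_s\beta^t_{i,ls}=(B_t)_{il},\tag{10}$$

where the weights $\beta^t_{i,ls}\ge0$ depend only on the sampling indices. The signs are independent, so

$$\mathbb E\,\widehat\varepsilon_t=y_t/25.\tag{11}$$

The matrix $B_t$ is positive semidefinite, has norm at most $\Gamma_t$, and has constant diagonal $Sy_t$. For $t\le T_0$ we also have $B_t\succeq\Gamma_tM^{T_0}$. These facts give

$$Sy_t\ge\Gamma_tp,\qquad(B_t)_{il}\le Sy_t,\qquad\sum_l(B_t)_{il}^2\le\Gamma_tSy_t\le\frac{S^2y_t^2}p.\tag{12}$$

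For either choice of $M$, condition (3) implies $\Gamma_{T_0}\ge S/p$, and so $y_{T_0}\ge1$. For a large absolute constant $A$, put

$$y_*=(A\Lambda_0)^{-2}\min\{1,\sqrt{dp/S}\}.$$

Let $T\le T_0$ be the first round with $y_T\ge y_*$. This round is deterministic.

**Step 3: the process stays in the linear region.** Since $K\ge S$, (5) shows that the loop updating $x$ draws each sample at most $A\Lambda_0K/S$ times per round, except with probability $NT_02^{-A\Lambda_0}$.

The $K$ steps of round $t'$ carry scalar weights that sum to $c_{t',t}$ and differ by a factor of at most $1.3$. On the event above, therefore,

$$\beta^t_{i,ls}\le1.3A\Lambda_0(B_t)_{il}/S .$$

Condition on such indices and fix $t<T$. By (10), a coordinate of $\widehat x_i^t$ is a sum of independent centered variables. By (12), each is bounded by $A\Lambda_0y_*\le1/(A\Lambda_0)$. Their total variance is

$$\frac1{25d}\sum_{l,s}(\beta^t_{i,ls})^2\le\frac{A\Lambda_0}{dS}\sum_l(B_t)_{il}^2\le\frac{A\Lambda_0Sy_*^2}{dp}\le\frac1{A\Lambda_0}.$$

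By Bernstein's inequality, the coordinate exceeds $1/2$ in absolute value with probability at most $2e^{-A\Lambda_0/10}$. Take a union bound over clients, coordinates and rounds. Except with total probability

$$\theta=3e^{\Lambda_0-A\Lambda_0/10},$$

all coordinates are at most $1/2$ in absolute value after each round $t<T$.

During the following round they remain below $1.3/2+0.3/5<1$ in absolute value. By induction, the true process equals the linear one through round $T$. Thus $\varepsilon_G(X^T)=\widehat\varepsilon_T$ with probability at least $1-\theta$.

**Step 4: proof of (i).** By (12), $\Gamma_{T-1}\le Sy_*/p\le N$. Hence we always have $|\widehat\varepsilon_T|\le\Gamma_T/25\le N$, while $|\varepsilon_G|\le1$. Using (11),

$$\mathbb E\,\varepsilon_G(X^T)\ge y_*/25-2N\theta .$$

Since $y_*\ge(A\Lambda_0)^{-2}N^{-1/2}$ and $N\le e^{\Lambda_0}$, a large absolute $A$ makes the right side at least $y_*/50$. Together with (8), this proves (4).

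**Step 5: proof of (ii).** Apply (i) with smoothness $1/2$ in place of $1$. Condition (3) holds because

$$(1+\eta/2)^{KT_0}\ge(1+h/2)^{T_0}\ge1+N .$$

We obtain a $\frac12$-smooth loss $f$, with $|f|\le d+1$ and $\|\nabla f\|\le2\sqrt d$, that satisfies (4) at some round $T_1\le T_0$. It remains to delay its start by $T-T_1$ rounds.

Use one coordinate $\zeta$ of the other block as a clock, and set

$$\widetilde f(x,\zeta;z)=\chi(\zeta/H-k_0)\,f(x;z)-H\zeta/\eta .$$

Here $k_0$ is an integer, and $\chi$ is a fixed smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The smoothness of $\widetilde f$ is at most $1/2+C\sqrt d/H+Cd/H^2$. This is at most $1$ when $H$ is a large constant multiple of $\sqrt d$. Assumption 2 is preserved.

The derivative $\chi'$ vanishes at integers, so every step of the clock's block increases $\zeta$ by exactly $H$. All clients have the same clock, and mixing leaves it unchanged. The clock is constant while $x$ is updated.

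We can therefore choose $k_0$ so that the updates of $x$ see $\chi=0$ in the first $T-T_1$ rounds and $\chi=1$ afterwards. The last $T_1$ rounds reproduce the run from (i). The clock term does not depend on the sample and cancels in the gap, so (4) holds at round $T$. Finally, $|\zeta|\le HKT$, which gives the stated value of $R$. ∎
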